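# Sharp separation conditions for the mixed membership stochastic block model with many communities

Claude

*Autonomous unpublished manuscript*

## Abstract

How strong must the community structure of a network be before the membership vector of every node can be estimated? We answer this question for the balanced, well-conditioned mixed membership stochastic block model with $n$ nodes, any number $K$ of communities, and as few as one pure node per community. Let $\rho$ bound the edge probabilities and let $\rho\lambda$ be the smallest absolute eigenvalue of the connectivity matrix. Existing guarantees require $n\rho\lambda^2$ to be at least of order $K^2$, the spectral threshold. We show that the true condition is weaker, and that it depends on the signs of the eigenvalues.

If the non-leading eigenvalues have a common sign, node-wise consistency is possible if and only if $n\rho\lambda^2\gg K\log n$. In this case we also find the minimax node-wise error up to constants, for every $K$. If the signs are arbitrary, consistency is possible if and only if $n\rho\lambda^2\gg K\log n+K^{3/2}\sqrt{\log n}$. A single negative eigenvalue can force the exponent $3/2$. Our estimators replace eigenvectors by a family of sparse test vectors learned from the network. They do not run in polynomial time.

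## 1. Introduction

Community detection began with the problem of partitioning a network, for which the stochastic block model (SBM) of Holland et al. (1983) is the standard model. The mixed membership stochastic block model (MMSB) of Airoldi et al. (2008) lets each node divide its weight among $K$ communities. This paper determines when the weights of all nodes can be estimated, with $K$ allowed to grow at any speed.

The signal strength is $n\rho\lambda^2$, where $\rho$ bounds the edge probabilities and $\rho\lambda$ is the smallest absolute eigenvalue of the connectivity matrix. If the connection probability is $p$ within communities and $q<p$ between them, this is $n(p-q)^2/p$.

Most estimators embed the nodes by leading eigenvectors and then search for the corners of a simplex (Mao et al., 2021; Jin et al., 2024). Qing and Wang (2021) did this with the regularized Laplacian. For fixed $K$, their node-wise bound gives the classical separation condition $(p-q)/\sqrt p\gg\sqrt{\log n/n}$. For growing $K$, their bound vanishes when $n\rho\lambda^2\gg K^5\log n$. Ke and Wang (2022) obtained $\ell_1$ bounds when $n\rho\lambda^2\gg K^3\log n$, with a nearly matching lower bound for that loss; see also Jin and Ke (2017). Noskov and Panov (2023) studied optimal estimation of the connectivity matrix and left the dependence on $K$ open. Park and Arroyo (2026) gave node-wise bounds for multilayer networks that are optimal up to a logarithmic factor for fixed $K$. For Dirichlet memberships, Anandkumar et al. (2014) and Hopkins and Steurer (2017) reached the order $K^2$, the former up to logarithms and the latter for partial recovery.

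At the order $K^2$, the informative eigenvalues sink into the noise. When all nodes are pure, one can go lower: a planted partition is exactly recoverable at the order $K\log n$ (Chen and Xu, 2016). That argument is combinatorial and uses the $n/K$ identical nodes in each community. Under MMSB the memberships are continuous, and a corner may be marked by a single node. Frobenius bounds for the probability matrix, such as those of Klopp et al. (2019), do not control that node. To our knowledge, no node-wise guarantee for general mixed memberships was available below the spectral threshold.

Our contributions are as follows.

- When the non-leading eigenvalues share a sign, we find the minimax node-wise error up to a constant factor, for all $2\le K\le n/2$ and all sparsity levels. It vanishes exactly when $n\rho\lambda^2\gg K\log n$.
- For arbitrary signs, we prove that the separation condition is $n\rho\lambda^2\gg K\log n+K^{3/2}\sqrt{\log n}$. The lower bound uses a known connectivity matrix with exactly one negative eigenvalue.
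- We identify the assumption that makes these improvements possible. If balance of the community sizes is replaced by the usual bound on the condition number of the membership matrix, no estimator succeeds below the order $K^2$ when $K\le\sqrt n$.

Several ingredients have precedents. The rate for a Gaussian mean in an $\ell_1$ ball is due to Donoho and Johnstone (1994). Comparing objects through their interactions with all others follows Lovász and Szegedy (2007) and Zhang et al. (2017). We also use the centering of Newman (2006), a leave-one-out device as in Abbe et al. (2020), and the idea of choosing corners among the data points (Arora et al., 2012). The $K^{3/2}$ lower bound hides an unbalanced bipartite block model inside the mixed memberships. The thresholds of that model were studied by Florescu and Perkins (2016) and Ndaoud et al. (2022).

**Notation.** A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, $e_k$ is a standard basis vector and $\mathbf 1$ is the all-ones vector. Eigenvalues are ordered by magnitude, with the Perron root first. We write $a\gg b$ if $a/b\to\infty$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on the constant $M$ below. Throughout, $n$ is large in terms of $M$. "With high probability" means with probability at least $1-Cn^{-3}$.

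## 2. Mixed Membership Stochastic Block Model

Node $i$ has a probability vector $\pi_i\in\mathbb R^K$, and it is *pure* if $\pi_i$ is a basis vector. Let $\Pi$ be the $n\times K$ matrix with rows $\pi_i'$, and let $P$ be a symmetric $K\times K$ matrix. The adjacency matrix $A$ is symmetric with zero diagonal, and independently for $i<j$,
$$A_{ij}\sim\mathrm{Bernoulli}(\Omega_{ij}),\qquad \Omega=\Pi P\Pi'.$$

Fix $M\ge50$. For $2\le K\le n/2$ and $\rho,\lambda\in(0,1]$, put $N=n/K$ and $\mu=\rho\lambda$. Let $\mathcal G$ be the class of pairs $(\Pi,P)$ satisfying the following conditions.

- **(C1)** Every community contains a pure node.
- **(C2)** $\sum_i\pi_i(k)\le MN$ for every $k$, and $\lambda_K(\Pi'\Pi)\ge N/M$.
- **(C3)** The entries of $P$ lie in $[0,\rho]$, and $\mu\le|\lambda_K(P)|\le|\lambda_2(P)|\le M\mu$.
- **(C4)** The row sums of $\Omega$ are within a factor $M$ of one another.

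Let $\mathcal D\subset\mathcal G$ be the subclass in which $\lambda_2(P),\dots,\lambda_K(P)$ all have the same sign. It covers both assortative and disassortative networks.

Condition (C1) is the usual identifiability condition. An eigenvalue condition like (C3) appears in Jin et al. (2024), and (C4) appears in Qing and Wang (2021). No prior is placed on $\Pi$, and a node may belong to all $K$ communities.

We use the node-wise loss of Mao et al. (2021) and Qing and Wang (2021):
$$\ell(\hat\Pi,\Pi)=\min_{\mathcal P}\max_i\|e_i'(\hat\Pi-\Pi\mathcal P)\|,\qquad \mathfrak R(\mathcal F)=\inf_{\hat\Pi}\sup_{(\Pi,P)\in\mathcal F}\mathbb E\,\ell(\hat\Pi,\Pi),$$
where $\mathcal P$ ranges over permutation matrices. A difference $\Delta$ of probability vectors satisfies $\|\Delta\|_\infty\le\|\Delta\|\le(2\|\Delta\|_\infty)^{1/2}$. So $\ell\to0$ means exactly that all $nK$ weights are estimated uniformly well.

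Define two noise levels,
$$\sigma=\sqrt{\frac{K}{n\rho\lambda^2}},\qquad \tilde\sigma=\sigma+\sigma^2\sqrt K,$$
and the rate function
$$\psi(x)=\min\Big\{1,\sqrt{x^2\log n+\phi(x)}\Big\},\qquad 
\phi(x)=\begin{cases}x^2K,&xK\le1,\\ x\sqrt{\log(exK)},&xK>1.\end{cases}$$
We will often use
$$\sigma^2=\frac{\rho}{\mu^2N},\qquad N\ge\mu N\ge\sigma^{-2}.\tag{1}$$
Checking the two cases in the definition of $\phi$ also gives
$$\phi(x)\le x^2h_*\log(eK/h_*)\le2\phi(x),\qquad h_*=\min\{K,1/\phi(x)\}.\tag{2}$$

## 3. Methodologies

### 3.1 The ideal case

For any $z\in\mathbb R^n$, the number $(\Omega z)_i$ is linear in $\pi_i$. A family of such *test vectors* $z$ therefore maps the nodes into a simplex whose corners are the pure nodes. Spectral methods take eigenvectors as tests and compare nodes in Euclidean distance. Below the spectral threshold this is not enough. Even with the population eigenvectors, an embedded node can carry noise of length $\sigma\sqrt K$, far more than the diameter of the simplex.

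We instead compare nodes by the largest discrepancy over a finite family of tests. Put $U=\Pi/\sqrt N$ and $b=10M^{3/2}$. For $s\ge1$ and a node set $V$, define
$$\mathcal K_s=\{g\in\mathbb R^K:\|g\|\le1,\ \|g\|_1\le\sqrt s\},$$
$$\mathcal X_s(V)=\{x\in\mathbb R^n:\operatorname{supp}x\subset V,\ |\operatorname{supp}x|\le Ns,\ \|x\|\le b,\ \|x\|_\infty\le b/\sqrt N\}.$$
If two memberships differ by at least $2\epsilon$, the direction of their difference lies in $\mathcal K_h$, where $h=\min\{K,\epsilon^{-2}\}$. At any constant scale, this set has covering number $\exp\{Ch\log(eK/h)\}$. So few tests should suffice. The next lemma shows that each such direction is nearly realized by a sparse vector on the nodes. Write $U_V$ for $U$ with the rows outside $V$ set to zero.

**Lemma 3.1.** *Assume (C2). Then $\|U\|^2\le M$, and $U'x\in b\sqrt M\,\mathcal K_s$ for all $x\in\mathcal X_s(V)$.*

*Conversely, for each $\delta\in(0,1)$ there is $L(\delta)\ge1$, depending only on $\delta$ and $M$, with the following property. If $U_V'U_V\succeq I/(10M)$ and $g\in\mathcal K_s$, then $\|U'x-g\|\le\delta$ for some $x\in\mathcal X_{L(\delta)s}(V)$.*

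The test that realizes a direction $\Delta$ detects it through $\Delta'P\Delta$. With mixed signs this quantity can vanish. We then pass the test through the network once more, which squares the connectivity matrix but raises the noise from $\sigma$ to $\tilde\sigma$.

### 3.2 The algorithms

There are two versions. Version D is for $\mathcal D$ and uses $\varsigma=\sigma$. Version G is for $\mathcal G$ and uses $\varsigma=\tilde\sigma$. Both take $A,K,\rho,\lambda,M$ as input. The constants $b_1,L_1,\delta$ and $C_0\ge2$ depend only on $M$ and are chosen in this order in the proofs. Put
$$\epsilon=C_0\psi(\varsigma),\qquad h=\min\{K,\epsilon^{-2}\},\qquad h_1=L_1h,\qquad h_2=L(\delta)h_1.$$
If $\epsilon>1$, output any membership matrix. Otherwise proceed as follows, resolving all choices by a fixed measurable rule.

1. **Centering step.** Assign the nodes independently and uniformly to five groups $V_0,\dots,V_4$. Let $d_i=|V_0|^{-1}\sum_{j\in V_0}A_{ij}$, and let $\bar d$ be the average of $d_i$ over $V_0$. Let $X$ have zero diagonal and off-diagonal entries
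$$X_{ij}=\frac{A_{ij}-d_id_j/\bar d}{\mu N}.$$
If a denominator vanishes, output any membership matrix.

2. **Test selection step.** Let $\operatorname{clip}_a$ set the coordinates outside $V_a$ to zero and truncate the others to $[-b_1/\sqrt N,b_1/\sqrt N]$. Put
$$\Gamma(x,y)=x'Xy\quad\text{(D)},\qquad \Gamma(x,y)=\langle\operatorname{clip}_4(Xx),\operatorname{clip}_4(Xy)\rangle\quad\text{(G)}.$$
Choose a maximal subset $\mathcal N\subset\mathcal X_{h_2}(V_2)$ whose members are more than $4\delta$ apart in the pseudometric
$$D(y,\tilde y)=\sup_{x\in\mathcal X_{h_2}(V_1)}|\Gamma(x,y)-\Gamma(x,\tilde y)|.$$

3. **Embedding step.** In version D, let $\Phi$ be the Euclidean projection onto the convex hull of $\mathcal X_{h_1}(V_3)$. In version G, let $\Phi=\operatorname{clip}_3$. Let $X^{(i)}$ be $X$ recomputed after deleting the edges between $i$ and $V_3$. Define $F_i\in\mathbb R^{\mathcal N}$ by
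$$z_y^{(i)}=\Phi(X^{(i)}y),\qquad F_i(y)=\sqrt N\,(Xz_y^{(i)})_i.$$

4. **Corner hunting step.** Choose nodes $j_1,\dots,j_K$ minimizing
$$\max_i\ \min_\alpha\Big\|F_i-\sum_k\alpha_kF_{j_k}\Big\|_\infty,$$
where $\alpha$ ranges over probability vectors.

5. **Membership reconstruction step.** Let $\hat\pi_i$ be a minimizing $\alpha$ for node $i$.

The family $\mathcal N$ may overfit the nodes used to select it. Step 3 transfers it to the unused group $V_3$, so that all nodes receive nearly the same tests. This matters because no node can be discarded: it may be the only pure node of its community.

## 4. Main Results

### 4.1 Performance guarantees

In the four lemmas below, $(\Pi,P)$ belongs to the class for the chosen version, $\epsilon\le1$, and $C_0$ is large. Put
$$t=h\log(eK/h)+\log n,\qquad \eta=\varsigma\sqrt{h_2\log n}.$$
The function $h\mapsto h\log(eK/h)$ increases on $(0,K]$. So the definition of $h$ and (2) give
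$$\varsigma^2h\log n\le C_0^{-2},\qquad \varsigma^2t\le\epsilon^2.\tag{3}$$
In particular, $\eta$ can be made arbitrarily small through the choice of $C_0$. In Lemmas 4.1–4.3, only the constant $C_\delta$ depends on $L_1$ or $\delta$, and no constant depends on $C_0$.

Write $U_a=U_{V_a}$ and $G=U'U/5$. Let $\bar\pi$ be the average of $\pi_i$ over $V_0$, and put
$$H=\frac1\mu\Big(P-\frac{P\bar\pi\bar\pi'P}{\bar\pi'P\bar\pi}\Big),\qquad E=\frac{A-\mathbb EA}{\mu N}.$$
Let $Q=H$ in version D and $Q=HGH$ in version G.

**Lemma 4.1 (Centering).** *With high probability:*

1. *$\|U_a'U_a-G\|\le C\sigma\sqrt{\log n}$ and $U_a'U_a\succeq I/(10M)$ for all $a$.*
2. *There are constants $0<c_0\le1\le C_1$ such that $\|H\|,\|Q\|\le C_1$, and $|\Delta'Q\Delta|\ge c_0\|\Delta\|^2$ for all $\Delta\perp\mathbf 1$.*
3. *$X=UHU'+E+R$, where $R$ is symmetric and its rows have norm at most $C\sigma\sqrt{\log n/N}$. Also $|V_0|\asymp n$, $d_i\asymp\bar d$ for all $i$, and all degrees are at most $2n\rho$.*

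For $y\in\mathcal X_{h_2}(V_2)$, define $z_y=\Phi(Xy)$ and $B_y=HU'z_y$.

**Lemma 4.2 (Sparse concentration).** *With high probability, the following hold for all $y\in\mathcal X_{h_2}(V_2)$.*

1. *$|\Gamma(x,y)-x'UQU'y|\le C\eta$ for all $x\in\mathcal X_{h_2}(V_1)$.*
2. *In version D, the same bound holds for all $x\in\mathcal X_{h_2}(V_3)$.*
3. *In version G, $\|z_y\|\le C(1+\sigma\sqrt K)$ and $\|B_y-QU'y\|\le C\eta$.*

**Lemma 4.3 (The selected tests).** *With high probability, $\log|\mathcal N|\le C_\delta h\log(eK/h)$, and for every $\Delta\in\mathcal K_{h_1}$ there is $y\in\mathcal N$ with*
$$\sup_{g\in\mathcal K_{h_1}}|g'Q(U'y-\Delta)|\le C\delta.$$

**Lemma 4.4 (Row-wise embedding error).** *With high probability:*

1. *Every difference $\Delta$ of two probability vectors satisfies $\|\Delta\|\le2\epsilon+C\max_{y\in\mathcal N}|\Delta'B_y|$.*
2. *$|F_i(y)-\pi_i'B_y|\le C\epsilon$ for all $i$ and all $y\in\mathcal N$.*

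**Theorem 4.5.** *For $2\le K\le n/2$ and $\rho,\lambda\in(0,1]$, the following hold with high probability and in expectation.*

- *Version D satisfies $\ell(\hat\Pi,\Pi)\le C\psi(\sigma)$, uniformly over $\mathcal D$.*
- *Version G satisfies $\ell(\hat\Pi,\Pi)\le C\psi(\tilde\sigma)$, uniformly over $\mathcal G$.*

### 4.2 Lower bounds and separation conditions

In this subsection, $\lambda\le1/4$.

**Theorem 4.6.** *For $2\le K\le n/2$ and $\rho\in(0,1]$,*
$$\text{(i)}\quad\mathfrak R(\mathcal D)\ge c\,\psi(\sigma),\qquad\qquad\text{(ii)}\quad\mathfrak R(\mathcal G)\ge c\min\Big\{1,\frac{K^{3/2}\sqrt{\log n}}{n\rho\lambda^2}\Big\}.$$
*When $\log n<K<n/(C\log n)$, bound (ii) already holds for one known matrix $P$ with exactly one negative eigenvalue.*

The two theorems give the main result.

**Corollary 4.7.** *The minimax risk over $\mathcal D$ satisfies*
$$\mathfrak R(\mathcal D)\asymp\psi(\sigma).$$
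*The same holds for $\mathcal G$ when $n\rho\lambda^2\ge K^2$. Along any sequence of parameters with $n\to\infty$,*
$$\mathfrak R(\mathcal D)\to0\iff n\rho\lambda^2\gg K\log n,$$
$$\mathfrak R(\mathcal G)\to0\iff n\rho\lambda^2\gg K\log n+K^{3/2}\sqrt{\log n}.$$

The first inequality in (C2) implies $\lambda_1(\Pi'\Pi)\le MN$, which is the usual balance condition in spectral analyses. That weaker condition does not suffice here.

**Proposition 4.8.** *Define $\mathcal D^*$ like $\mathcal D$, with the first inequality in (C2) replaced by $\lambda_1(\Pi'\Pi)\le MN$. If $4\le K\le\sqrt n$ and $n\rho\lambda^2\le cK^2$, then $\mathfrak R(\mathcal D^*)\ge c$.*

**Remark 4.9 (Comparison with Qing and Wang, 2021).** On these classes, their bound for the simplex method is of order $K^2\sigma\sqrt{\log n}$. For fixed $K$, Theorem 4.6 shows that this order is optimal. For growing $K$, the optimal rate on $\mathcal D$ is $\min\{1,\sigma\sqrt{K+\log n}\}$ when $\sigma\le1/K$. When $\sigma>1/K$, it depends on $K$, for given $\sigma$, only through a logarithm.

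**Remark 4.10 (Number of communities).** Keep $\rho$ and $\lambda$ fixed. The spectral threshold allows $K=O(\sqrt n)$. The true limits are $K=o(n/\log n)$ on $\mathcal D$ and $K=o(n^{2/3}/\log^{1/3}n)$ on $\mathcal G$.

**Remark 4.11 (Where the exponent $3/2$ comes from).** A mixed node can spread part of its weight thinly over one of two large sets of communities. A negative eigenvalue can make that choice visible only through edges to two particular communities, while making it nearly all that distinguishes those two communities. One must then cluster $n/K$ nodes using $n$ nodes whose own labels cannot be estimated.

## 5. Discussion

For balanced, well-conditioned networks whose non-leading eigenvalues share a sign, arbitrary mixed memberships have the same separation condition as a planted partition. With mixed signs, the condition changes by a power of $K$. In both cases, one pure node per community suffices far below the spectral threshold.

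Our estimators use exhaustive search and take $\rho$ and $\lambda$ as known. The class $\mathcal D$ contains planted partition models. For these, low-degree lower bounds suggest that efficient recovery needs signal of order $K^2$ when $K$ is at most a small power of $n$ (Luo and Gao, 2024; Sohn and Wein, 2025). We therefore do not expect a polynomial-time method to attain Corollary 4.7 throughout its range.

Two statistical questions remain. On $\mathcal G$, our upper and lower bounds vanish together, but they need not match as rates when $n\rho\lambda^2\ll K^2$. We also do not know the separation condition when the upper bound on $|\lambda_2(P)|$ in (C3) is removed.

---

# Supplementary Material

We use two forms of Bernstein's inequality.

**Matrix form** (Tropp, 2012, Theorem 1.4). Let $Y_i$ be independent centered symmetric matrices of dimension at most $n$, with $\|Y_i\|\le1$ and $\|\sum\mathbb EY_i^2\|\le v$. Then $\|\sum Y_i\|\le C(\sqrt{v\log n}+\log n)$ with high probability.

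**Scalar form.** By (1), the entries of $E$ have variance at most $\sigma^2/N$ and absolute value at most $\sigma^2$. So for a fixed array $(a_{ij})_{i<j}$, with probability at least $1-2e^{-u}$,
$$\Big|\sum_{i<j}a_{ij}E_{ij}\Big|\le C\big(\sigma\sqrt{u/N}\,\|a\|_2+\sigma^2u\,\|a\|_\infty\big).\tag{4}$$

## A. The ideal case and centering

### A.1 Proof of Lemma 3.1

The matrix $U_V'U_V$ is symmetric and nonnegative, and its row sums are at most $M$. So its spectral norm and its $\ell_1\to\ell_1$ norm are at most $M$. Also $\|U'x\|_1\le\|x\|_1/\sqrt N\le b\sqrt s$ for $x\in\mathcal X_s(V)$. This proves the first statement.

For the converse, put $T=I-U_V'U_V/M$. Then $\|T\|\le1-1/(10M^2)$, and the $\ell_1\to\ell_1$ norm of $T$ is at most $2$. Choose $m=m(\delta,M)$ with $(1-1/(10M^2))^m\le\delta/2$. Set
$$f=M^{-1}\sum_{j=0}^{m-1}T^jg,\qquad x_0=U_Vf.$$
Then $U'x_0=g-T^mg$, $\|f\|\le10M$ and $\|f\|_1\le2^m\sqrt s/M$. Hence
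$$\|x_0\|\le b,\qquad \|x_0\|_\infty\le b/\sqrt N,\qquad \|x_0\|_1\le M\sqrt N\|f\|_1\le2^m\sqrt{Ns}.$$
Let $x$ keep the $\lfloor LNs\rfloor$ entries of $x_0$ that are largest in absolute value. Then $\|x-x_0\|\le\|x_0\|_1/\sqrt{LNs}\le2^m/\sqrt L$. Taking $L=4^{m+1}M/\delta^2$ gives $\|U'x-g\|\le\delta$. ∎

### A.2 Proof of Lemma 4.1

**Part 1.** We have $\sum_i(\pi_i\pi_i')^2\preceq\Pi'\Pi\preceq MNI$. By (1) and (3), $N\ge\sigma^{-2}\ge C_0^2\log n$. Matrix Bernstein gives the first bound. The second follows because $G\succeq I/(5M)$.

From now on we condition on groups for which these bounds hold. Since $\pi_i(k)\ge\pi_i(k)^2$, every community has total weight of order $N$ in $V_0$. Thus $|V_0|\asymp n$ and $\bar\pi(k)\asymp1/K$.

**Part 2.** Put $r=P\bar\pi$, $\bar r=\bar\pi'P\bar\pi$ and $\lambda_1=\lambda_1(P)$. All communities have total weight of order $N$. So (C4), applied to the pure nodes, shows that the row sums of $P$ are comparable. The Perron root lies between the smallest and largest row sums. Hence
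$$r(k)\asymp\bar r\asymp\lambda_1/K.$$
Let $J=I-\bar\pi r'/\bar r$. Then $\|J\|\le C$, $r'J=0$ and $\mu H=PJ=J'PJ$.

To prove $\|H\|\le C$, it suffices to show that $\|Px\|\le C\mu$ for unit vectors $x\perp r$. Write $P=\lambda_1\xi\xi'+P_0$ with $\|\xi\|=1$ and $\|P_0\|\le M\mu$. We may assume that $\lambda_1/\mu$ exceeds a large constant, since otherwise the claim is immediate. In the identity
$$r=\lambda_1(\xi'\bar\pi)\xi+P_0\bar\pi,$$
we have $\|r\|\asymp\lambda_1/\sqrt K$ and $\|P_0\bar\pi\|\le C\mu/\sqrt K$. So $|\xi'\bar\pi|\ge c/\sqrt K$. Now $x'r=0$ gives $\lambda_1|\xi'x|\le C\mu$, as required.

Next let $\Delta\perp\mathbf 1$. Then $\Delta=J\Delta-(\mathbf 1'J\Delta)\bar\pi$, so $\|\Delta\|\le C\|J\Delta\|$. Therefore
$$\|H\Delta\|\ge\|J\Delta\|\ge c\|\Delta\|.$$
This proves the claim for $Q=HGH$.

On $\mathcal D$, the matrix $H$ is semidefinite. This is clear if $P\succ0$. Otherwise $P$ has exactly one positive eigenvalue. Since $\bar\pi'P\bar\pi>0$, the form $P$ is negative semidefinite on the $P$-orthogonal complement of $\bar\pi$, which contains the range of $J$. In both cases, $|\Delta'H\Delta|\ge\|H\Delta\|^2/\|H\|\ge c\|\Delta\|^2$.

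**Part 3.** We have $n\bar r\ge cN\mu\ge cC_0^2\log n$. Bernstein's inequality gives
$$\max_i|d_i-\pi_i'r|\le C\sqrt{\bar r\log n/n}\le C\bar r/C_0,$$
where the missing diagonal term, at most $C/n$, has been absorbed. Averaging gives the same bound for $|\bar d-\bar r|$. So $d_i\asymp\bar d\asymp\bar r\le\rho$, and
$$\Big|\frac{d_id_j}{\bar d}-\frac{(\pi_i'r)(\pi_j'r)}{\bar r}\Big|\le C\sqrt{\frac{\rho\log n}{n}}.$$
The off-diagonal part of a row of $R$ thus has norm at most $C\sqrt{\rho\log n}/(\mu N)=C\sigma\sqrt{\log n/N}$. Its diagonal entry is at most $C/N\le C\sigma/\sqrt N$ in absolute value. The degree bound follows from Bernstein's inequality and $n\rho\ge C_0^2\log n$. ∎

## B. Proof of consistency

Set $b_1=C_1b\sqrt M+1$ and $L_1=L(c_0/(2C_1))$. The constant $\delta$ is fixed in Section B.3. Given $\delta$, we take $C_0$ so large that $\eta\le1$ and the errors $C\eta$ in Lemma 4.2 are at most $\delta$.

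### B.1 Proof of Lemma 4.2

Each set $\mathcal X_{h_2}(V_a)$ has an $n^{-10}$-net of size at most $\exp(CNh_2\log n)$. We take union bounds over pairs of net points, with $u$ a large constant times $Nh_2\log n$. The quantities below are $Cn^2$-Lipschitz in $x$ and $y$, so the bounds extend from the nets to the whole sets. For $y$ in any of these sets, Lemma 4.1 gives
$$\|Ry\|\le C\sigma\sqrt{\log n/N}\,\|y\|_1\le C\sigma\sqrt{h_2\log n}.\tag{5}$$

**Version D.** The vectors $x$ and $y$ have disjoint supports. By (4), $|x'Ey|\le C(\eta+\eta^2)$. Together with (5), this proves parts 1 and 2.

**Version G.** Let $x$ belong to $\mathcal X_{h_2}(V_1)$ or $\mathcal X_{h_2}(V_2)$, and let $a\in\{3,4\}$. Put
$$S_a(x)=U_aHU'x,\qquad W_a(x)=\operatorname{clip}_a\big(S_a(x)+Ex\big)-S_a(x).$$
Then $\|S_a(x)\|\le C$ and $\|S_a(x)\|_\infty\le(b_1-1)/\sqrt N$. Since clipping is a contraction, (5) gives
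$$\|\operatorname{clip}_a(Xx)-S_a(x)-W_a(x)\|\le C\sigma\sqrt{h_2\log n}.\tag{6}$$

The coordinates of $W_a(x)$ are independent, and
$$|W_a(x)_j|\le\min\{|(Ex)_j|,\,2b_1/\sqrt N\}.$$
For $0\le v\le2b_1/\sqrt N$, Bernstein's inequality gives
$$\Pr(|(Ex)_j|>v)\le2\exp(-cNv^2/\sigma^2).$$
So the coordinates of $W_a(x)$ are sub-Gaussian with parameter $\nu=C\sigma/\sqrt N$.

For $j\in V_a$, the variables $W_a(x)_j$ and $(Ex)_j$ differ only if $|(Ex)_j|>N^{-1/2}$. This has probability at most $2e^{-c/\sigma^2}\le n^{-20}$. By Cauchy–Schwarz, $\|\mathbb EW_a(x)\|\le\nu$. Hence, for every fixed vector $w$ and every $v\ge1$,
$$\Pr\big(|\langle w,W_a(x)\rangle|>C\nu\sqrt v\,\|w\|\big)\le2e^{-v}.\tag{7}$$

Apply (7) over $1/2$-nets of the unit spheres of $\mathbb R^n$ and $\mathbb R^K$, taking $w=Ug$ in the second case. Uniformly in $x$,
$$\|W_a(x)\|\le C\nu\sqrt{n+u}\le C(1+\sigma\sqrt K),\qquad \|U'W_a(x)\|\le C\nu\sqrt{K+u}\le C\eta.$$
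The last step uses $\sigma\sqrt{K/N}\le\sigma^2\sqrt K$. With (6) and Lemma 4.1(1), these bounds prove part 3.

For $x$ supported on $V_1$ and $y$ on $V_2$, the vectors $W_4(x)$ and $W_4(y)$ are independent. Conditioning on the second and using (7) gives, uniformly,
$$|\langle W_4(x),W_4(y)\rangle|\le C\nu\sqrt u\,(1+\sigma\sqrt K)\le C\eta.$$
Now expand $\Gamma(x,y)$. The main term is $x'UHU_4'U_4HU'y$, which is within $C\eta$ of $x'UQU'y$. The cross terms between $S_4$ and $W_4$ are at most $C\eta$, by the bound on $U'W_4$. The terms involving the remainder in (6) are at most $C\sigma\sqrt{h_2\log n}\,(1+\sigma\sqrt K)=C\eta$. This proves part 1. ∎

### B.2 Proof of Lemma 4.3

If $y\ne\tilde y$ belong to $\mathcal N$, Lemma 4.2 gives
$$4\delta<D(y,\tilde y)\le2\delta+C\|U'y-U'\tilde y\|.$$
So the points $U'y$, $y\in\mathcal N$, are $c\delta$-separated. They lie in $b\sqrt M\,\mathcal K_{h_2}$ by Lemma 3.1. Each is within $c\delta/4$ of its restriction to its $k$ largest coordinates, where $k=\min\{K,\lceil Ch_2/\delta^2\rceil\}$. Counting supports and comparing volumes gives
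$$\log|\mathcal N|\le k\log(eK/k)+k\log(C/\delta)\le C_\delta h\log(eK/h).$$

Let $\Delta\in\mathcal K_{h_1}$. By Lemma 3.1, some $y^*\in\mathcal X_{h_2}(V_2)$ has $\|U'y^*-\Delta\|\le\delta$. By maximality, some $y\in\mathcal N$ has $D(y,y^*)\le4\delta$. Given $g\in\mathcal K_{h_1}$, choose $x\in\mathcal X_{h_2}(V_1)$ with $\|U'x-g\|\le\delta$. Then
$$g'Q(U'y-\Delta)=x'UQU'(y-y^*)+(g-U'x)'QU'(y-y^*)+g'Q(U'y^*-\Delta).$$
In absolute value, the first term is at most $6\delta$ and the other two are at most $C\delta$. ∎

### B.3 Proof of Lemma 4.4

In version D, the map $\Phi$ is a projection onto a convex set. Hence
$$\|\Phi v-\Phi\tilde v\|^2\le\langle v-\tilde v,\Phi v-\Phi\tilde v\rangle\le2\sup_{x\in\mathcal X_{h_1}(V_3)}|\langle x,v-\tilde v\rangle|.\tag{8}$$

**Part 1.** We first show that every unit vector $\Delta\in\mathcal K_h$ with $\Delta\perp\mathbf 1$ satisfies
$$\max_{y\in\mathcal N}|\Delta'B_y|\ge c.\tag{9}$$
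Take $y$ from Lemma 4.3. In version G, Lemmas 4.2 and 4.3 give $|\Delta'B_y-\Delta'Q\Delta|\le C\delta$. So (9) holds for small $\delta$.

In version D, put $v=U_3H\Delta$. By Lemma 3.1 and the choice of $L_1$, some $x\in\mathcal X_{h_1}(V_3)$ has $\|U'x-\Delta\|\le c_0/(2C_1)$. Then $|\langle x,v\rangle|\ge c_0/2$. Compare $\Phi v$ with the feasible point $ax$, where $|a|=c_0/(2b^2)$ and $a$ has the sign of $\langle x,v\rangle$. This gives
$$2\langle v,\Phi v\rangle\ge2a\langle v,x\rangle-a^2b^2\ge c_0^2/(4b^2).$$
For every $w\in\mathcal X_{h_1}(V_3)$,
$$\langle w,Xy-v\rangle=\big[\Gamma(w,y)-w'UHU'y\big]+(U'w)'H(U'y-\Delta).$$
By Lemmas 3.1, 4.2 and 4.3, this is at most $C\delta$ in absolute value. So (8) gives $\|z_y-\Phi v\|\le C\sqrt\delta$, and
$$\Delta'B_y=\langle v,z_y\rangle\ge c_0^2/(8b^2)-C\sqrt\delta.$$
The constants here do not depend on $\delta$. We now fix $\delta$ small enough that (9) holds in both versions.

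Let $\Delta$ be a difference of probability vectors. If $\|\Delta\|_1\le\sqrt h\|\Delta\|$, apply (9) after scaling. Otherwise $h<K$, so $h=\epsilon^{-2}$ and $\|\Delta\|<2/\sqrt h=2\epsilon$.

**Part 2.** We first compare $z_y^{(i)}$ with $z_y$. For $j\in V_3$, the difference $(X^{(i)}y-Xy)_j$ equals
$$-\frac{A_{ij}y_i}{\mu N}\quad\text{if }i\in V_2,\qquad \frac{A_{ij}\sum_ld_ly_l}{|V_0|\,\bar d\,\mu N}\quad\text{if }i\in V_0,$$
and is zero otherwise. In all cases, its absolute value is at most $CA_{ij}/(\mu N^{3/2})$.

In version D, (8), (1) and (3) give
$$\|z_y^{(i)}-z_y\|^2\le C\sqrt{Nh}/(\mu N^{3/2})\le C\sigma^2\sqrt h\le C\epsilon^2.$$
In version G, the degree bound gives
$$\|z_y^{(i)}-z_y\|\le C\sqrt{n\rho}/(\mu N^{3/2})=C\sigma\sqrt{K/N}\le C\tilde\sigma\le C\epsilon.$$
Thus in both versions,
$$\|z_y^{(i)}-z_y\|\le C\epsilon,\qquad \sigma\|z_y^{(i)}\|\le C\varsigma,\qquad \|z_y^{(i)}\|_\infty\le C/\sqrt N.$$

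Now write
$$F_i(y)-\pi_i'B_y=\pi_i'HU'(z_y^{(i)}-z_y)+\sqrt N(Rz_y^{(i)})_i+\sqrt N(Ez_y^{(i)})_i.$$
The first term is at most $C\epsilon$ in absolute value. The second is at most $C\varsigma\sqrt{\log n}\le C\epsilon$.

For the third, condition on all entries of $A$ except those between $i$ and $V_3$. The family $\mathcal N$ uses no entry incident to $V_3$, so $\mathcal N$ and the vectors $z_y^{(i)}$ are then fixed. Apply (4) with $u=\log|\mathcal N|+5\log n$, and take a union bound over $y$ and then over $i$. On the event of Lemma 4.3 we have $u\le Ct$. So the third term is at most $C(\varsigma\sqrt t+\sigma^2t)\le C\epsilon$, by (3). ∎

### B.4 Proof of Theorem 4.5

The loss never exceeds $\sqrt2$, so we may assume that $\epsilon$ is below a small constant. Work on the event of Lemma 4.4.

Taking one pure node from each community, with $\alpha=\pi_i$, shows that the minimum in step 4 is at most $C\epsilon$. For the chosen corners, put
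$$\Delta_i=\pi_i-\sum_k\hat\pi_i(k)\pi_{j_k}.$$
Lemma 4.4(2) gives $\max_y|\Delta_i'B_y|\le C\epsilon$. Lemma 4.4(1) then gives $\|\Delta_i\|\le C_2\epsilon$ for all $i$, for a constant $C_2$.

Let $i$ be pure in community $l$. The $l$-th coordinate of $\Delta_i$ shows that some chosen node has $\pi_{j_k}(l)\ge1-C_2\epsilon>1/2$. Different communities must give different indices $k$. After relabeling, $\|\pi_{j_k}-e_k\|\le2C_2\epsilon$ for all $k$. Hence $\|\hat\pi_i-\pi_i\|\le3C_2\epsilon$ for all $i$.

The bound in expectation follows because $\psi(\varsigma)\ge n^{-1/2}$. ∎

## C. Proof of the lower bounds

We use Le Cam's method in the following form. Let $f(\Pi)$ be $1$-Lipschitz for $\ell$. Suppose that two priors satisfy these conditions:

- each gives the class probability at least $0.9$;
- $f$ is constant under each, and the two values differ by $\theta$;
- the two laws of the data are within total variation $1/2$, which holds if their $\chi^2$ divergence is at most $1$.

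Then the minimax risk is at least $\theta/20$. Indeed, the test that picks the value nearer to $f(\hat\Pi)$ errs with probability at least $1/4$ under one prior. Under that prior, with probability at least $0.15$, the parameter is in the class and the loss is at least $\theta/2$.

In all constructions, the entries of $P$ lie in $[\rho/4,3\rho/4]$. So (C4) holds and the edge variances are of order $\rho$.

### C.1 Proof of Theorem 4.6(i)

Let $P=\frac\rho2\mathbf 1\mathbf 1'+\mu I$. Start with all nodes pure, with labels $k_i$ and community sizes $\lfloor N\rfloor$ or $\lceil N\rceil$. Changing the membership of one node keeps the model in $\mathcal D$. For two choices $\pi,\tilde\pi$ of that membership, independence of the edges gives
$$\mathrm{KL}\le\log(1+\chi^2)\le C\mu^2N\|\pi-\tilde\pi\|^2/\rho=C\|\pi-\tilde\pi\|^2/\sigma^2.\tag{10}$$

**The term $\sigma^2\log n$.** Let $\theta=c\min\{1,\sigma\sqrt{\log n}\}$ with $c$ small. Under the alternative, a uniformly chosen node $i$ has membership $(1-\theta)e_{k_i}+\theta e_{k_i+1}$, with labels taken modulo $K$. Let $\Lambda_i$ be the likelihood ratio when node $i$ is chosen.

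By (10), $\mathbb E_0\Lambda_i^2\le\sqrt n$. For $i\ne j$, the two ratios share only the edge $ij$. So $\mathbb E_0\Lambda_i\Lambda_j-1$ is at most $C\theta^2\mu^2/\rho$, and it vanishes unless $k_j\in\{k_i,k_i+1\}$. Therefore
$$\chi^2\le n^{-1/2}+C\theta^2/(\sigma^2n)\le1.$$
Le Cam's method with $f=\min_i\max_k\pi_i(k)$ gives risk at least $\theta/20$.

**The term $\phi=\phi(\sigma)$.** We always have $\phi\le\sigma^2K$. If $\sigma\le1$, we also have $\phi\le\sigma\sqrt{\log(eK)}$. So the first bound suffices unless $K>\log n$ and $\phi<1$, which we now assume.

Let $h_*$ be as in (2) and $s=\lceil h_*/8\rceil$. Then $s\le h_*$ and $4s\le K-1$. By the Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), there is a family of $s$-subsets of $\{1,\dots,K-1\}$ with pairwise symmetric differences at least $s/2$ and log-cardinality at least $cs\log(eK/s)$.

For each set $S$ in this family, give one fixed node the membership
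$$\pi_S=(1-as)e_K+a\mathbf 1_S,\qquad a^2=c_1\phi/s,$$
where $c_1\le1$ is a small constant. This is a probability vector because $(as)^2\le c_1\phi h_*\le1$. The squared distances between these vectors lie in $[c_1\phi/2,\,2c_1\phi]$. By (10) and (2), the pairwise divergences are at most $Cc_1s\log(eK/s)$.

For small $c_1$, Fano's inequality shows that every estimator of $S$ fails with probability at least $1/2$ for some $S$. When the loss is below $1/2$, the optimal permutation is determined by the estimates at the known pure nodes. So the risk is at least $c\sqrt\phi$. ∎

### C.2 Proof of Theorem 4.6(ii)

The claimed bound is $c\min\{1,\sigma^2\sqrt{K\log n}\}$. It follows from part (i) if $K\le\log n$. By (1), it also follows if $N\le C\log n$. So assume that $K>\log n$ and $N>C\log n$, with $C$ large.

**The connectivity matrix.** Take disjoint sets $T_+,T_-\subset\{3,\dots,K\}$, each of size $k=\lfloor(K-2)/2\rfloor$. Let $T=T_+\cup T_-$. At most one community in $\{3,\dots,K\}$ is left over. Put
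$$u=\frac{\mathbf 1_{T_+}-\mathbf 1_{T_-}}{\sqrt{2k}},\qquad w=\frac{e_1-e_2}{\sqrt2},\qquad P=\frac\rho2\mathbf 1\mathbf 1'+\mu\big(I-(u-w)(u-w)'\big).$$
The matrix in parentheses is the reflection exchanging $u$ and $w$. So $P$ has Perron root $\rho K/2+\mu$, one eigenvalue $-\mu$, and $K-2$ eigenvalues equal to $\mu$.

Decompose $\pi_i=\pi_i^\perp+\alpha_iu+\beta_iw$ with $\pi_i^\perp\perp u,w$. Then
$$\Omega_{ij}=\frac\rho2+\mu\big(\langle\pi_i^\perp,\pi_j^\perp\rangle+\alpha_i\beta_j+\beta_i\alpha_j\big).\tag{11}$$

**The memberships.** Let $m=\lfloor N/4\rfloor$. There are four kinds of nodes.

- Communities $1$, $2$ and the leftover community, if any, have $m$ pure nodes each.
- Every community in $T$ has one pure node.
- There are $m$ *candidate* nodes with membership $(e_1+e_2)/2$.
- The remaining nodes, at least $n/2$ of them, are *background* nodes with
$$\pi_j=\tfrac14e_{k_j}+\tfrac14e_{l_j}+\tfrac1{2k}\mathbf 1_{T_{\zeta_j}}.$$
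Here $k_j\in T_+$, $l_j\in T_-$ and the sign $\zeta_j$ are all independent and uniform.

This is the null prior. Under the alternative, we add $\theta w$ to one uniformly chosen candidate, where $\theta=c\min\{1,\sigma^2\sqrt{K\log n}\}$ and $c$ is small.

We check (C2). On $\mathbb R^T$, the matrix $\mathbb E\pi_j\pi_j'$ of a background node has eigenvalue $1/(2k)$ along $\mathbf 1_T$, eigenvalue $1/(8k)$ along $u$, and eigenvalue $1/(16k)$ in all other directions. By matrix Bernstein, the background nodes contribute at least $(N/32)I$ on $\mathbb R^T$ with high probability. The pure nodes contribute $mI$ on the other coordinates. All community weights are at most $5N$ with high probability. So both priors put high probability on $\mathcal G$.

**The information in the signs.** A background node has $\alpha_j=\zeta_j/\sqrt{8k}$ and $\beta_j=0$, and $\pi_j^\perp$ does not depend on $\zeta_j$. By (11), the sign $\zeta_j$ affects only edges from $j$ to nodes with $\beta_i\ne0$.

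Reveal all $k_j$ and $l_j$, which can only help an estimator. Let $\mathcal J$ be the set of nodes whose memberships are supported on $T$. Let $\mathcal Y$ consist of all the data except the entries between the candidates and $\mathcal J$. The joint law of $(\mathcal Y,\zeta)$ is the same under both hypotheses.

Given $\mathcal Y$, the signs are independent. The posterior of $\zeta_j$ depends only on the $2m$ entries joining $j$ to the pure nodes of communities $1$ and $2$. These entries have means $\rho/2\pm\mu\zeta_j/(4\sqrt k)$. Write $p_+$ and $p_-$ for their joint laws under the two signs. Then
$$\mathbb E\big(\mathbb E[\zeta_j\mid\mathcal Y]\big)^2=\frac12\sum\frac{(p_+-p_-)^2}{p_++p_-}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(p_+\|p_-)\le\frac{Cm\mu^2}{\rho k}\le\frac{C}{\sigma^2K}.$$
Put $\hat\alpha_j=\mathbb E[\alpha_j\mid\mathcal Y]$. These variables are independent. The $2k$ pure nodes in $\mathcal J$ have $\alpha_j^2=1/(2k)$, so
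$$\sum_{j\in\mathcal J}\mathbb E\hat\alpha_j^2\le1+\frac{CN}{\sigma^2K}.\tag{12}$$

**The divergence.** Condition on $\mathcal Y$. Under the null, the remaining entries are independent $\mathrm{Bernoulli}(\rho/2)$ variables. If candidate $i$ is perturbed, they are still independent, and only its own row changes: the entry $ij$ has mean $\rho/2+\mu\theta\hat\alpha_j$.

The likelihood ratios $\Lambda_i$ of different candidates are conditionally independent under the null, with mean one. Using (12), (1) and $\mu^2/\rho\le1$,
$$\chi^2\le\frac1m\mathbb E_0\Lambda_i^2\le\frac1m\prod_{j\in\mathcal J}\Big(1+\frac{4\mu^2\theta^2}{\rho}\mathbb E\hat\alpha_j^2\Big)\le\frac Cm\exp\Big(\frac{C\theta^2}{\sigma^4K}\Big).$$
If $N\ge n^{1/3}$, the exponent is at most $(\log n)/6$ for small $c$. If $N<n^{1/3}$, then $1/(\sigma^4K)\le N^3/n\le1$, while $m\to\infty$. In both cases $\chi^2\le1$.

Finally, let $f$ be the largest membership weight among the candidates. It equals $1/2$ under the null and $1/2+\theta/\sqrt2$ under the alternative. Le Cam's method completes the proof. ∎

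### C.3 Proof of Corollary 4.7

The rate on $\mathcal D$ follows from Theorems 4.5 and 4.6. If $n\rho\lambda^2\ge K^2$, then $\tilde\sigma\le2\sigma$. Since $\phi(x)/x^2$ is nonincreasing, $\psi(\tilde\sigma)\le2\psi(\sigma)$. This gives the rate on $\mathcal G\supset\mathcal D$.

For $x\le1$ we have $\phi(x)\le x\sqrt{\log(en)}$. So $\psi(x)\to0$ if and only if $x^2\log n\to0$. For $x=\sigma$, this is the condition stated for $\mathcal D$. For $x=\tilde\sigma$, it says that both $\sigma^2\log n$ and $\sigma^4K\log n$ vanish, which is the condition stated for $\mathcal G$. Theorem 4.5 gives sufficiency, and the two parts of Theorem 4.6 give necessity. ∎

### C.4 Proof of Proposition 4.8

Let $P=\frac\rho2\mathbf 1\mathbf 1'+\mu I$ and $m=\lfloor N/2\rfloor$. Communities $1$ and $2$ have one pure node each. One candidate node has membership $(e_1+e_2)/2$ under the null and $e_1$ under the alternative. For each $k\ge3$, take $m$ background nodes with
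$$\pi_j=(1-K^{-1/2})e_k+K^{-1/2}e_{\zeta_j},$$
where the $\zeta_j$ are independent and uniform on $\{1,2\}$. The remaining nodes are pure and are spread evenly over communities $3,\dots,K$. Each of these communities receives between $m$ and $2N+1$ of them.

With high probability, each value of $\zeta_j$ occurs at least $n/9$ times. Use half of the background contribution to $\|\Pi g\|^2$, together with $(x+y)^2\ge y^2/2-x^2$. This gives
$$\|\Pi g\|^2\ge\frac m2\sum_{k\ge3}g_k^2+\frac N{36}(g_1^2+g_2^2).$$
The inequality $(x+y)^2\le2x^2+2y^2$ gives $\|\Pi g\|^2\le4N\|g\|^2$. So both priors put high probability on $\mathcal D^*$.

Let $\beta_i=\pi_i'(e_1-e_2)/\sqrt2$. Then $\Omega_{ij}=\Omega^0_{ij}+\mu\beta_i\beta_j$, where $\Omega^0$ is deterministic and is the same under both hypotheses. Also $v_{ij}=\Omega^0_{ij}(1-\Omega^0_{ij})\ge\rho/8$.

Fix either hypothesis. Let $\tilde\beta$ be an independent copy of $\beta$, and put $\gamma_i=\beta_i\tilde\beta_i$ and $\kappa=8\rho\lambda^2$. Relative to the model with means $\Omega^0$,
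$$1+\chi^2=\mathbb E\prod_{i<j}\Big(1+\frac{\mu^2\gamma_i\gamma_j}{v_{ij}}\Big)\le\mathbb E\prod_{i<j}(1+\kappa\gamma_i\gamma_j)\le\mathbb E\exp\Big\{\frac\kappa2\Big(\sum_i\gamma_i\Big)^2\Big\}.$$
The first inequality holds because every monomial in the $\gamma_i$ has nonnegative expectation.

We have $|\sum_i\gamma_i|\le3/2+|S|/(2K)$, where $S$ is a sum of at most $n$ independent signs. Since $\mathbb Ee^{aS^2}\le(1-2an)^{-1/2}$ for $0\le2an<1$,
$$1+\chi^2\le e^{9\kappa/4}\Big(1-\frac{\kappa n}{2K^2}\Big)^{-1/2}.$$
By assumption, $\kappa n/K^2\le8c$ and $\kappa\le8c$. For small $c$, each hypothesis is within total variation $1/4$ of the model with means $\Omega^0$. Le Cam's method, with $f$ the largest weight of the candidate, gives risk at least $1/40$. ∎
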